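# A Short Proof of Matrix Recovery from Unit-Modulus Rank-One Measurements and Diagonal Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou and Zhang [2026] proved that nuclear norm minimization stably recovers an $n\times n$ matrix of rank $r$ from its diagonal and $O(nr)$ quadratic measurements with random unit-modulus vectors. We give a short, self-contained proof of this theorem. Every matrix of nuclear norm one is the mean of a random matrix that has small variance and takes values in a fixed finite set. Jensen's inequality therefore carries an estimate from that finite set to all matrices. This step replaces the debiasing, restricted isometry and block decomposition arguments of the original proof, and it requires no empirical process theory. One argument covers general and transpose-symmetric complex matrices, with the original order of sample size, exponential probability bound and form of error bound. The mixed-norm restricted isometry property follows as a corollary.

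## 1 Introduction

### 1.1 Problem Setup

Phase retrieval and covariance sketching both lead to the problem of reconstructing a low-rank matrix from values of its quadratic form [Chen et al., 2015, Kueng et al., 2017]. In the model of Zhou and Zhang [2026], a matrix $X\in\mathbb C^{n\times n}$ is observed through

$$y=\mathcal A(X)+z,\qquad y_d=\mathcal C(X)+z_d,\qquad \|z\|_1\le\varepsilon_1,\quad \|z_d\|_2\le\varepsilon_2. \tag{1}$$

Here $\mathcal A(X)=(u_j^*Xu_j)_{j=1}^m$, and $\mathcal C(X)=(X_{pp})_{p=1}^n$ is the diagonal. The entries of $u_1,\dots,u_m\in\mathbb C^n$ are independent copies of a random variable $\xi$ with

$$\mathbb E\xi=0,\qquad |\xi|=1,\qquad c_u:=|\mathbb E\xi^2|. \tag{2}$$

The target lies in a space $\mathbb V$, to which we attach a number $\kappa\in(0,1]$. There are two regimes:

- **(i)** $\mathbb V=\mathbb C^{n\times n}$ and $c_u<1$. We set $\kappa=1-c_u^2$.
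- **(ii)** $\mathbb V=\{M\in\mathbb C^{n\times n}:M=M^T\}$ and $c_u$ is arbitrary, possibly $1$. We set $\kappa=1$.

In both regimes, the estimator $\hat X$ is any solution of

$$\min_{M\in\mathbb V}\|M\|_*\quad\text{subject to}\quad \|y-\mathcal A(M)\|_1\le\varepsilon_1,\quad \|y_d-\mathcal C(M)\|_2\le\varepsilon_2. \tag{3}$$

We write $\|\cdot\|_*$ and $\|\cdot\|_F$ for the nuclear and Frobenius norms, $M_o$ for the off-diagonal part of $M$, and $\|Y\|_{L^s}=(\mathbb E|Y|^s)^{1/s}$.

### 1.2 Motivation

Unit-modulus vectors describe devices that control only phases. They see the diagonal of $X$ only through its trace, which is why (1) includes $\mathcal C$.

For one fixed matrix $H$, the quantity $\|\mathcal A(H)\|_1$ is a sum of independent scalars and is easy to estimate. The difficulty is that the error $H=\hat X-X$ depends on the measurements and need not have low rank. Existing arguments spend much of their effort on this point. We show that convexity and one union bound are enough.

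### 1.3 Related Work

Two methods are standard for uniform recovery from rank-one measurements. The first uses an $\ell_2/\ell_1$ restricted isometry property [Cai and Zhang, 2015, Chen et al., 2015]. The proof of Zhou and Zhang [2026], which is the only proof of their theorem that we know, is of this kind. It subtracts measurements in pairs and proves concentration by decoupling. It then covers the rank-$r$ matrices as in Candès and Plan [2011], and extends the estimate from the cover to obtain a mixed-norm restricted isometry property (mRIP). Finally, it splits the error into a sequence of low-rank blocks. The symmetric regime needs a second pass, in which Takagi factorizations keep all pieces symmetric.

The second is the small-ball method [Koltchinskii and Mendelson, 2015], applied to matrix recovery by Kueng et al. [2017] and Kabanava et al. [2016]. Huang and Li [2026] extend it to heavy-tailed entries, for Hermitian targets and under the condition $\mathbb E|\xi|^4>1$, which excludes (2). Krahmer and Stöger [2020] allow unit-modulus entries in phase retrieval, for a restricted class of signals. Besides moment estimates like those below, this method needs symmetrization of an empirical process, the contraction principle and a concentration inequality for a supremum. It also needs a bound without logarithmic loss on the operator norm of $\sum_j\pm u_ju_j^*$. Our proof uses none of these four ingredients.

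Our argument is a form of Maurey's empirical method [Pisier, 1981]. Its closest relatives are the reduction and transfer principles for sparse vectors of Rudelson and Zhou [2013], Oliveira [2013], and Lecué and Mendelson [2017]. These start from a bound on all sparse vectors and measure the output in a Euclidean norm. We sample from a finite set, so no restricted isometry has to be proved first. We also compare two independent samples, a familiar device that here allows an arbitrary seminorm on the output. Convex hulls of nets were used in compressed sensing by Mendelson et al. [2008].

The remaining ingredients are known and are reproved here. The second-moment identity appears in Zhou and Zhang [2026], and for Hermitian matrices in Krahmer and Stöger [2020]. The martingale inequality is from Pinelis [1994] and Rio [2009]. The passage from moments to concentration is the Hölder and Bernstein argument also used by Chen et al. [2015] and Zhou and Zhang [2026]. Lemma 3.1 follows Recht et al. [2010].

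### 1.4 Our Contributions

- **A direct passage from one matrix to all matrices.** Lemma 2.3 turns concentration for a fixed matrix into an estimate on all of $\mathbb V$, with no rank restriction.
- **An elementary proof of the full recovery theorem.** Theorem 3.1 contains Theorems 3.1 and 3.2 of Zhou and Zhang [2026]. Its proof uses only calculus, the singular value decomposition, a volume comparison, and the inequalities of Hölder, Jensen and Markov.
- **The mRIP as a by-product.** Corollary 2.1 recovers their Theorems 2.1 and 2.2. It is not needed for recovery.

## 2 Near Isometry by Averaging

This section first estimates $\|\mathcal A(M)\|_1$ for a fixed matrix and then makes the estimate uniform. The proofs are in Appendix A.

### 2.1 Concentration for a Fixed Matrix

Let $u$ be distributed as a measurement vector. Since $u^*Mu=\operatorname{tr}M+u^*M_ou$, we measure $M$ by the seminorm

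$$N_0(M)=\big(|\operatorname{tr}M|^2+\|M_o\|_F^2\big)^{1/2}\le\sqrt2\,\|M\|_*. \tag{4}$$

Keeping the trace in $N_0$ makes debiasing unnecessary.

**Lemma 2.1.** *For $M\in\mathbb V$, put $Y=u^*Mu$ and $\nu=N_0(M)$. Then*

$$\mathbb E|Y|^2\ge\kappa\nu^2,\qquad \|Y\|_{L^s}\le\sqrt2\,(s-1)\,\nu\quad\text{for all } s\ge2. \tag{5}$$

These moment bounds give concentration.

**Lemma 2.2.** *Let $Y$ be any random variable satisfying (5) with $\nu\ge0$ and $0<\kappa\le1$, and let $Y_1,\dots,Y_m$ be independent copies of $Y$. Put*

$$a=\kappa^{3/2}/36. \tag{6}$$

*With probability at least $1-2\exp(-a^2m/128)$,*

$$a\nu\le\frac1m\sum_{j=1}^m|Y_j|\le2\nu.$$

### 2.2 From a Fixed Matrix to All Matrices

Call a seminorm $N$ *Euclidean* if $N(M)=\|L(M)\|_2$ for some linear map $L$. Both $N_0$ and $\|\cdot\|_F$ are Euclidean. The next lemma is the main step.

**Lemma 2.3.** *Let $N$ be a Euclidean seminorm on $\mathbb V$ with $N\le\sqrt2\|\cdot\|_*$, let $F$ be a random seminorm on $\mathbb V$, and let $\alpha,\beta>0$. Suppose that each fixed $M\in\mathbb V$ satisfies*

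$$\alpha N(M)\le F(M)\le\beta N(M) \tag{7}$$

*with probability at least $1-\delta$. Fix an integer $k\ge1$. Then, with probability at least $1-e^{14nk}\delta$, all $H\in\mathbb V$ satisfy*

$$\alpha N(H)-\frac{8\beta}{\sqrt k}\|H\|_*\le F(H)\le\beta N(H)+\frac{8\beta}{\sqrt k}\|H\|_*. \tag{8}$$

Taking $F=\|\mathcal A(\cdot)\|_1/m$ and $k$ proportional to $r$ gives the only property of the measurements that recovery requires.

**Theorem 2.1.** *In either regime, let $r\ge1$ and $m\ge2^{25}a^{-4}nr$, with $a$ as in (6). With probability exceeding $1-2\exp(-a^2m/256)$, all $H\in\mathbb V$ satisfy*

$$\|H\|_F\le\frac{\|\mathcal A(H)\|_1}{am}+\|\mathcal C(H)\|_2+\frac{\|H\|_*}{6\sqrt r}. \tag{9}$$

### 2.3 mRIP for Unit-Modulus Measurements

The debiased operator of Zhou and Zhang [2026] is

$$[\mathcal B(M)]_j=\frac{[\mathcal A(M)]_{2j-1}-[\mathcal A(M)]_{2j}}{\sqrt2\,m},\qquad 1\le j\le\lfloor m/2\rfloor.$$

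The same three lemmas apply to it.

**Corollary 2.1.** *In either regime, put $c_1=a/6$ and $c_2=2$. There are $c_3,c_4>0$, depending only on $\kappa$, with the following property. If $r\ge1$ and $m>c_4nr$, then with probability exceeding $1-\exp(-c_3m)$, all $M\in\mathbb V$ of rank at most $r$ satisfy*

$$\tfrac23c_1\|M\|_F\le\|\mathcal B(M)\|_1+\|\mathcal C(M)\|_2\le\tfrac43c_2\|M\|_F.$$

## 3 Exact and Stable Recovery

### 3.1 Recovery in Both Regimes

Inequality (9) has no rank restriction, so it applies to the whole error $\hat X-X$. Its last term is controlled by a deterministic lemma. Let $X_r$ be a best rank-$r$ approximation of $X$, obtained by truncating a singular value decomposition, and let $X_c=X-X_r$.

**Lemma 3.1.** *If $X,H\in\mathbb C^{n\times n}$ and $\|X+H\|_*\le\|X\|_*$, then*

$$\|H\|_*\le3\sqrt r\,\|H\|_F+2\|X_c\|_*. \tag{10}$$

Substituting (10) into (9) gives the main theorem.

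**Theorem 3.1.** *In either regime, let $1\le r\le n$, $a=\kappa^{3/2}/36$ and $m\ge2^{25}a^{-4}nr$. With probability exceeding $1-2\exp(-a^2m/256)$, the following holds simultaneously for all $X\in\mathbb V$ and all noise vectors allowed by (1). Every solution $\hat X$ of (3) satisfies*

$$\|\hat X-X\|_F\le\frac23\,\frac{\|X_c\|_*}{\sqrt r}+\frac4a\,\frac{\varepsilon_1}{m}+4\varepsilon_2. \tag{11}$$

Regimes (i) and (ii) give Theorems 3.1 and 3.2 of Zhou and Zhang [2026], respectively, with $C_1=2/3$ and $C_2=4\sqrt2/a$ in their notation. In particular:

- Without noise, every $X\in\mathbb V$ of rank at most $r$ is the unique solution of (3).
- For transpose-symmetric targets, the constants are absolute over the whole range $0\le c_u\le1$.

### 3.2 Dependence on $c_u$

In regime (i), the constants depend on $c_u$. Zhou and Zhang [2026] call theirs universal, but derive them for fixed $c_u<1$, with the same factor $(1-c_u^2)^{3/2}$ (see their equation (62)).

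Some dependence on $c_u$ is unavoidable. For $0<\eta<1/2$, let $\xi$ take each of the values $\pm1$ with probability $(1-\eta)/2$ and each of $\pm\mathrm i$ with probability $\eta/2$. Then $c_u=1-2\eta<1$. With probability at least $1-mn\eta$, all measurement vectors are real, and then $e_1e_2^T$ and $e_2e_1^T$ produce the same data. For fixed $m$ and $n\ge2$, the probability of uniform exact recovery thus tends to zero with $\eta$.

## 4 Conclusion

Recovery from unit-modulus measurements and diagonal information follows from a scalar concentration estimate, an averaging argument and the optimality of $\hat X$. The averaging argument bounds matrices of every rank, so the measurement estimate is applied just once, to the error itself. Lemma 2.3 does not use the form of the measurements and applies to any ensemble satisfying (7).

## References

T. T. Cai and A. Zhang. ROP: Matrix recovery via rank-one projections. *Annals of Statistics*, 43(1):102–138, 2015.

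E. J. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Transactions on Information Theory*, 57(4):2342–2359, 2011.

Y. Chen, Y. Chi, and A. J. Goldsmith. Exact and stable covariance estimation from quadratic sampling via convex programming. *IEEE Transactions on Information Theory*, 61(7):4034–4059, 2015.

G. Huang and S. Li. Low-rank matrix recovery via heavy-tailed quadratic sampling. arXiv:2607.08671, 2026.

M. Kabanava, R. Kueng, H. Rauhut, and U. Terstiege. Stable low-rank matrix recovery via null space properties. *Information and Inference*, 5(4):405–441, 2016.

V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *International Mathematics Research Notices*, 2015(23):12991–13008, 2015.

F. Krahmer and D. Stöger. Complex phase retrieval from subgaussian measurements. *Journal of Fourier Analysis and Applications*, 26:89, 2020.

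R. Kueng, H. Rauhut, and U. Terstiege. Low rank matrix recovery from rank one measurements. *Applied and Computational Harmonic Analysis*, 42(1):88–116, 2017.

G. Lecué and S. Mendelson. Sparse recovery under weak moment assumptions. *Journal of the European Mathematical Society*, 19(3):881–904, 2017.

S. Mendelson, A. Pajor, and N. Tomczak-Jaegermann. Uniform uncertainty principle for Bernoulli and subgaussian ensembles. *Constructive Approximation*, 28:277–289, 2008.

R. I. Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903, 2013.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4):1679–1706, 1994.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5, École Polytechnique, 1981.

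B. Recht, M. Fazel, and P. A. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review*, 52(3):471–501, 2010.

E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability*, 22:146–163, 2009.

M. Rudelson and S. Zhou. Reconstruction from anisotropic random measurements. *IEEE Transactions on Information Theory*, 59(6):3434–3447, 2013.

T. Zhou and W. Zhang. Matrix recovery via symmetric unit-modulus rank-one measurements and diagonal information. In *40th Conference on Neural Information Processing Systems*, 2026.

## A Proofs of the Main Results

### A.1 Proof of Lemma 2.1

Write $u=(\xi_1,\dots,\xi_n)^T$, so that $Y=\operatorname{tr}M+\sum_{p\ne q}M_{pq}\bar\xi_p\xi_q$. In the expansion of $|Y|^2$, a monomial in which some $\xi_p$ occurs exactly once, conjugated or not, has mean zero. The remaining terms give

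$$\mathbb E|Y|^2=|\operatorname{tr}M|^2+\|M_o\|_F^2+c_u^2\sum_{p\ne q}M_{pq}\overline{M_{qp}}.$$

The last sum is real. It is at least $-\|M_o\|_F^2$ by Cauchy–Schwarz, and it is nonnegative if $M=M^T$. This proves the first bound in both regimes.

For the second bound, we first show that bounded complex random variables $V,D$ with $\mathbb E[D\mid V]=0$ satisfy

$$\|V+D\|_{L^s}^2\le\|V\|_{L^s}^2+(s-1)\|D\|_{L^s}^2. \tag{12}$$

We may assume $\|V\|_{L^s}>0$. The function $g(t)=\mathbb E|V+tD|^s$ is convex and $C^2$ on $\mathbb R$, with $g'(0)=0$. Hence $g\ge g(0)>0$. By Hölder's inequality,

$$g''(t)\le s(s-1)\,\mathbb E\big[|V+tD|^{s-2}|D|^2\big]\le s(s-1)\,g(t)^{1-2/s}\|D\|_{L^s}^2.$$

Since $2/s\le1$, the function $f=g^{2/s}$ satisfies $f''\le\frac2s g^{2/s-1}g''\le2(s-1)\|D\|_{L^s}^2$. As $f'(0)=0$, integrating twice gives (12).

Now write $Y=\operatorname{tr}M+\sum_qD_q$, where

$$D_q=\bar\xi_q\sum_{p<q}M_{qp}\xi_p+\xi_q\sum_{p<q}M_{pq}\bar\xi_p,\qquad \mathbb E[D_q\mid\xi_1,\dots,\xi_{q-1}]=0.$$

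Apply (12) term by term to the two inner sums. Since all $|\xi_p|=1$,

$$\|D_q\|_{L^s}^2\le2(s-1)\sum_{p<q}\big(|M_{qp}|^2+|M_{pq}|^2\big).$$

Applying (12) term by term to the outer sum then gives

$$\|Y\|_{L^s}^2\le|\operatorname{tr}M|^2+2(s-1)^2\|M_o\|_F^2\le2(s-1)^2\nu^2.\qquad\square$$

### A.2 Proof of Lemma 2.2

If $\nu=0$, then $Y=0$ almost surely. Otherwise rescale so that $\nu=1$, and put $\mu=\mathbb E|Y|$. By (5), $\mu\le\sqrt2$ and $\mathbb E|Y|^4\le18^2$. Hölder's inequality gives

$$\kappa\le\mathbb E|Y|^2\le\mu^{2/3}(\mathbb E|Y|^4)^{1/3}\le(18\mu)^{2/3},$$

so $\mu\ge2a$.

For integers $s\ge2$, we have $\mathbb E|Y|^s/s!\le(\sqrt2\,s)^s/s!\le(\sqrt2\,e)^s\le4^s$. Hence, for real $|\lambda|\le1/8$,

$$\mathbb Ee^{\lambda|Y|}\le1+\lambda\mu+\sum_{s\ge2}(4|\lambda|)^s\le\exp(\lambda\mu+32\lambda^2).$$

Independence and Markov's inequality, with $\lambda=\pm a/64$, yield

$$\mathbb P\Big\{\Big|\frac1m\sum_j|Y_j|-\mu\Big|>a\Big\}\le2\exp(-a^2m/128).$$

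Finally, $\mu-a\ge a$ and $\mu+a\le2$. $\square$

### A.3 Proof of Lemma 2.3

*A finite set.* Let $\mathcal N$ be a maximal subset of the closed unit ball of $\mathbb C^n$ with pairwise distances greater than $1/2$. The balls of radius $1/4$ about its points are disjoint and lie in the ball of radius $5/4$, so $|\mathcal N|\le5^{2n}$.

By maximality, every $x$ in the unit ball equals $x_0+x'/2$, with $x_0\in\mathcal N$ and $x'$ in the unit ball. Iterating gives $x=\sum_{i\ge0}2^{-i}x_i$ with $x_i\in\mathcal N$. The weights sum to $2$, so $x\in\operatorname{conv}(2\mathcal N)$.

Let $\Pi(M)=M$ in regime (i) and $\Pi(M)=(M+M^T)/2$ in regime (ii), and put

$$\mathcal W=\{4\,\Pi(vw^*):v,w\in\mathcal N\}\subset\mathbb V.$$

This set has at most $5^{4n}$ elements, each of nuclear norm at most $4$. If $H\in\mathbb V$ and $\|H\|_*=1$, the singular value decomposition writes $H$ as a convex combination of matrices $xy^*$ with unit vectors $x,y$. Expanding $x$ and $y$ as above and applying $\Pi$ shows that $H\in\operatorname{conv}\mathcal W$.

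*The union bound.* Consider all averages of $k$ elements of $\mathcal W$, with repetitions allowed, and all differences of two such averages. There are at most $2\cdot5^{8nk}\le e^{14nk}$ of these matrices. With probability at least $1-e^{14nk}\delta$, all of them satisfy (7). Fix a realization of $F$ for which this holds.

*Averaging.* Let $H\in\mathbb V$. By homogeneity, we may assume $\|H\|_*=1$. Choose a random element $W$ of $\mathcal W$ with $\mathbb EW=H$. Let $Z$ be the average of $k$ independent copies of $W$, and let $Z'$ be an independent copy of $Z$. All expectations below refer to this auxiliary randomness.

Since $N$ is Euclidean and $N(W)^2\le32$,

$$\mathbb EN(Z-Z')^2=\frac2k\big(\mathbb EN(W)^2-N(H)^2\big)\le\frac{64}k.$$

Thus $\mathbb EN(Z-Z')\le8/\sqrt k$. For any seminorm $G$, Jensen's inequality and the triangle inequality give

$$G(H)\le\mathbb EG(Z)\le G(H)+\mathbb EG(Z-\mathbb EZ')\le G(H)+\mathbb EG(Z-Z'). \tag{13}$$

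Every value of $Z$ and of $Z-Z'$ satisfies (7). Using (13) for $N$ and for $F$, we get

$$\alpha N(H)\le\alpha\,\mathbb EN(Z)\le\mathbb EF(Z)\le F(H)+\mathbb EF(Z-Z')\le F(H)+\frac{8\beta}{\sqrt k},$$

and likewise

$$F(H)\le\mathbb EF(Z)\le\beta\,\mathbb EN(Z)\le\beta N(H)+\frac{8\beta}{\sqrt k}.\qquad\square$$

### A.4 Proof of Theorem 2.1

By (4) and Lemmas 2.1 and 2.2, Lemma 2.3 applies with

$$N=N_0,\qquad F=\|\mathcal A(\cdot)\|_1/m,\qquad \alpha=a,\qquad \beta=2,\qquad \delta=2\exp(-a^2m/128).$$

Take $k=\lceil96^2r/a^2\rceil$. Then $14nk<2^{17}nr/a^2\le a^2m/256$, so the failure probability is less than $2\exp(-a^2m/256)$. The lower bound in (8) gives

$$\|H_o\|_F\le N_0(H)\le\frac{\|\mathcal A(H)\|_1}{am}+\frac{\|H\|_*}{6\sqrt r}.$$

Since $\|H\|_F\le\|H_o\|_F+\|\mathcal C(H)\|_2$, this proves (9). $\square$

### A.5 Proof of Corollary 2.1

Assume $m\ge2$ and fix $M\in\mathbb V$. For $1\le j\le\ell=\lfloor m/2\rfloor$, put

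$$Y_j=\tfrac12\big(u_{2j-1}^*M_ou_{2j-1}-u_{2j}^*M_ou_{2j}\big).$$

The two quadratic forms are independent and centered. By Lemma 2.1 applied to $M_o\in\mathbb V$, the independent variables $Y_j$ satisfy (5) with $\nu=\|M_o\|_F$ and with $\kappa/2$ in place of $\kappa$.

Also $\|\mathcal B(M)\|_1=(\sqrt2/m)\sum_j|Y_j|$ and $1/3\le\ell/m\le1/2$. Lemma 2.2 therefore gives

$$\frac a6\|M_o\|_F\le\|\mathcal B(M)\|_1\le\sqrt2\,\|M_o\|_F$$

with failure probability at most $\delta=2\exp(-a^2m/3072)$. Hence $F=\|\mathcal B(\cdot)\|_1+\|\mathcal C(\cdot)\|_2$ satisfies the hypothesis of Lemma 2.3 with $N=\|\cdot\|_F$, $\alpha=c_1$ and $\beta=c_2$.

Take $k=\lceil(24c_2/c_1)^2r\rceil$. If $M$ has rank at most $r$, then $\|M\|_*\le\sqrt r\|M\|_F$, so the additive terms in (8) are at most $c_1\|M\|_F/3$. This gives both inequalities. For $c_4$ large enough in terms of $a$, the failure probability $e^{14nk}\delta$ is less than $\exp(-a^2m/6144)$. $\square$

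### A.6 Proof of Lemma 3.1

Let $P$ and $Q$ be the orthogonal projections onto the ranges of $X_r$ and $X_r^*$. Write $H=H_1+H_2$, where

$$H_1=PH+(I-P)HQ,\qquad H_2=(I-P)H(I-Q).$$

The two parts are Frobenius-orthogonal and $\operatorname{rank}H_1\le2r$, so $\|H_1\|_*\le\sqrt{2r}\,\|H\|_F$.

The matrices $X_r$ and $H_2$ have orthogonal column spaces and orthogonal row spaces, so their nuclear norms add. Since $X_r+H_2=(X+H)-X_c-H_1$,

$$\|X_r\|_*+\|H_2\|_*\le\|X\|_*+\|X_c\|_*+\|H_1\|_*=\|X_r\|_*+2\|X_c\|_*+\|H_1\|_*.$$

Therefore $\|H\|_*\le2\|H_1\|_*+2\|X_c\|_*$, and (10) follows from $2\sqrt2<3$. $\square$

### A.7 Proof of Theorem 3.1

Work on the event of Theorem 2.1, which depends only on the measurement vectors. Put $H=\hat X-X\in\mathbb V$. Both $X$ and $\hat X$ are feasible for (3), and $\hat X$ is optimal, so

$$\|\mathcal A(H)\|_1\le2\varepsilon_1,\qquad\|\mathcal C(H)\|_2\le2\varepsilon_2,\qquad\|X+H\|_*\le\|X\|_*.$$

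By (9) and (10),

$$\|H\|_F\le\frac{2\varepsilon_1}{am}+2\varepsilon_2+\frac12\|H\|_F+\frac{\|X_c\|_*}{3\sqrt r}.$$

Rearranging gives (11). $\square$

## B Limitations

The numerical constants are chosen for ease of checking and do not predict practical sample sizes. We do not claim that the powers of $1-c_u^2$ are optimal. Lemma 2.3 also needs an upper tail bound for each fixed matrix, so the proof does not directly reach the heavy-tailed ensembles that the small-ball method can handle.
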